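# The Limits of Convex Penalties for Variable Selection in the Cox Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Studies of survival time often record far more covariates than can matter, and the times themselves are usually right censored. The standard tool for such data is the proportional hazards model of Cox (1972), in which a subject with covariate $z\in\mathbb R^p$ has cumulative hazard

$$\Lambda(t|z)=\Lambda_0(t)\exp(\beta'z).$$

Suppose the true coefficient vector has $q$ nonzero entries, and let $\ell$ be the normalized negative log partial likelihood. Y. Yu (manuscript) proposed to select variables by minimizing

$$\ell(\beta)+\lambda_1\|\beta\|_1+\lambda_2 g(\beta)$$

with $g$ convex, and called this the generalized Lasso-type convex penalty (GLCP). The elastic net of Zou and Hastie (2005) is the leading case. That manuscript gives an irrepresentable condition for selection consistency, bounds the number of selected variables by a multiple of $q$, and studies the Breslow estimator of $\Lambda_0$. The reason for allowing a general $g$ is the hope that a good choice will repair the Lasso without giving up convexity. This paper determines how far that hope is justified.

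For the Lasso in linear regression, the irrepresentable condition is sufficient and almost necessary for selection consistency (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Zou, 2006). Wainwright (2009) showed that when it fails, the probability of recovering the signs is at most one half. Yuan and Lin (2007) and Jia and Yu (2010) found the corresponding conditions for the elastic net. Lee, Sun and Taylor (2015) treated geometrically decomposable penalties, and Vaiter, Peyré and Fadili (2018) treated partly smooth ones. These last two papers are the closest to Section 3 below. In all of this work the penalty is given, so failure of the condition leaves open whether another convex penalty would succeed.

The condition can be avoided by other means. Jia and Rohe (2015) precondition the least squares loss, and Zhang (2010) and Loh and Wainwright (2017) use nonconvex penalties. Bradic, Fan and Jiang (2011) studied folded concave penalties in the Cox model.

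When exact selection fails, one asks how many false positives occur. Zhang and Huang (2008) showed that under the sparse Riesz condition with condition number $\kappa$, the Lasso selects $O(\kappa q)$ variables; see also Zhang (2010). Su, Bogdan and Candès (2017) proved that the Lasso makes false discoveries on Gaussian designs when $q$ is proportional to $n$. These results again concern particular penalties.

Known results about whole classes of convex penalties mainly address other questions. They concern prediction error (Zhang, Wainwright and Jordan, 2017; Bellec, 2018), estimation error in proportional asymptotics (Celentano and Montanari, 2022; Tan, Yang and Rush, 2026), or noiseless recovery (Traonmilin, Gribonval and Vaiter, 2021).

Here the penalty is an arbitrary convex function. It may be nonseparable, may change with $n$, and may be computed from the whole design matrix. Its multiplier may be tuned by an oracle. There are three main results.

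First, in fixed dimension we give a necessary and sufficient condition for *some* convex penalty to be selection consistent throughout a neighborhood of a given family of models. When the condition holds, a GLCP succeeds. It always holds for least squares with a known design of full rank. In the Cox model it can fail for the orthogonal $2\times2$ factorial design, even when the baseline hazard and the censoring are known.

Second, we find the exact number of false positives that convexity costs, allowing $p$ to be exponentially larger than $n$. If the information matrix has sparse condition number $\kappa$, the worst case for the best convex penalty is, up to rounding,

$$q\,\frac{(\kappa-1)^2}{4\kappa}\ \text{ false positives, a false discovery proportion of }\ \Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

The Lasso attains this value, so no choice of $g$ improves on it. The lower bound holds with independent covariates, because censoring alone can create the harmful correlations.

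Third, when $p\to\infty$, no convex penalty gives both a sparse consistent estimate and a root-$n$ consistent Breslow estimator.

Section 2 derives a basic inequality from the KKT conditions. Section 3 treats selection consistency, Section 4 false positives, and Section 5 the baseline hazard.

## 2 KKT Conditions and a Basic Inequality

Subjects are independent and are followed on $[0,1]$. Their covariates $z_i$ are treated as fixed, with $\|z_i\|_\infty\le K$. Each censoring time $C_i$ is independent of the survival time, and $\Lambda_0$ is absolutely continuous. With the usual at-risk and counting processes $Y_i$ and $N_i$,

$$\ell(\beta)=\frac1n\sum_{i=1}^n\int_0^1\Big\{\log\sum_{k=1}^nY_k(t)e^{\beta'z_k}-\beta'z_i\Big\}\,dN_i(t).$$

A *model* consists of the covariates, the censoring laws, $\Lambda_0$ and the true coefficient $\beta^o$. We write $S$ for the support of $\beta^o$, and $\mathbb R^S$ for the vectors vanishing outside $S$. A false positive of $\hat\beta$ is an index $l\notin S$ with $\hat\beta_l\ne0$.

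A *convex penalty* is a proper convex function $P:\mathbb R^p\to(-\infty,\infty]$. It may depend on $n$ and on the covariates, but not on the outcomes. Its *path* is the set of all minimizers of $\ell+\lambda P$ as $\lambda$ ranges over $(0,\infty)$. A statement about the whole path therefore covers every data-driven choice of $\lambda$.

For a point $\hat\beta$ on the path, put

$$x=\beta^o-\hat\beta,\qquad u=-\dot\ell(\hat\beta),\qquad \zeta=-\dot\ell(\beta^o).$$

The KKT condition is $u\in\lambda\,\partial P(\hat\beta)$. Also

$$u-\zeta=\bar Hx,\qquad \bar H=\int_0^1\ddot\ell(\beta^o-tx)\,dt. \tag{1}$$

The Hessian is a sum of covariance matrices of weighted risk sets. Moving $\beta$ by $x$ changes each normalized weight by a factor within $e^{\pm2K\|x\|_1}$. A variance is a minimum of weighted sums of squares, so

$$e^{-2K\|x\|_1}\ddot\ell(\beta)\preceq\ddot\ell(\beta-x)\preceq e^{2K\|x\|_1}\ddot\ell(\beta). \tag{2}$$

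Comparisons of this kind are used by Huang et al. (2013).

All our lower bounds start from the following inequality.

**Theorem 1** *Let $P$ be a convex penalty, $V\subset\mathbb R^p$ a finite set and $\epsilon>0$. There is a vertex $\beta^*$ of $\operatorname{conv}V$ with the following property. For every data set and every point $\hat\beta$ on the path with $\|\hat\beta-\beta^*\|_1\le\epsilon$,*

$$u'(y-\beta^*)\le2\epsilon\|u\|_\infty\qquad\text{for all }y\in\operatorname{conv}V.$$

**Proof.**

The function $\underline P(y)=\inf\{P(w):\|w-y\|_1\le\epsilon\}$ is convex, so its maximum over $\operatorname{conv}V$ is attained at a vertex $\beta^*$. For $\hat\beta$ as stated, $\infty>P(\hat\beta)\ge\underline P(\beta^*)\ge\underline P(y)$. If $\|w-y\|_1\le\epsilon$, the KKT condition gives

$$u'(y-\beta^*)-2\epsilon\|u\|_\infty\le u'(w-\hat\beta)\le\lambda\{P(w)-P(\hat\beta)\}.$$

The infimum of the right side over $w$ is at most zero. □

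The reasoning is that of revealed preference (Afriat, 1967). Near the most heavily penalized candidate, no other candidate can be a direction in which the fit clearly improves.

## 3 Selection Consistency

In this section $p$ is fixed. We assume that the empirical distribution of the $z_i$ converges weakly, that $\mathrm P(C_i\ge t)$ is a positive continuous function of $z_i$ for each $t\le1$, and that $\Lambda_0(1)\le K$. Let

$$R_n^{(k)}(t)=\frac1n\sum_{i=1}^nY_i(t)e^{\beta^{o\prime}z_i}z_i^{\otimes k},\qquad k=0,1,2,$$

and let $r^{(k)}$ be their limits. The information matrix

$$H=\int_0^1\big\{r^{(2)}-r^{(1)}r^{(1)\prime}/r^{(0)}\big\}\,d\Lambda_0$$

is assumed positive definite. As in Andersen and Gill (1982),

$$\sqrt n\,\zeta\to N(0,H)\ \text{ in distribution},\qquad \ddot\ell(\beta^o)\to H\ \text{ in probability}. \tag{3}$$

Each model has a projection onto $\mathbb R^S$ that is orthogonal with respect to $H$:

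$$\Pi y=H_{SS}^{-1}(Hy)_S.$$

It describes how the variables in $S$ absorb the effects of omitted variables. The strong irrepresentable condition for the Lasso is $\|(\Pi'\operatorname{sgn}\beta^o)_{S^c}\|_\infty<1$.

Following Yuan and Lin (2007), a sequence of penalties $P_n$ is *path consistent* in a model if, for some $\epsilon_n\to0$, with probability tending to one its path contains a point with support $S$ and $\|\hat\beta-\beta^o\|_1\le\epsilon_n$.

### 3.1 Representable Families

**Definition 1** *Consider a finite family of models whose set $V$ of coefficient vectors has at least two elements. The family is **representable** if, in each of its models, $\beta^o$ lies in the interior of $\Pi(\operatorname{conv}V)$ relative to $\mathbb R^S$. Equivalently, for each model and each nonzero $a\in\mathbb R^S$, some $y\in V$ has $a'(\Pi y-\beta^o)>0$.*

**Theorem 2** *Take a representable family, any sequence of convex penalties $P_n$, and any $\epsilon_n\to0$. Then*

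$$\limsup_{n\to\infty}\ \min_{\text{models}}\ \mathrm P\big\{\text{the path contains }\hat\beta\in\mathbb R^S\text{ with }\|\hat\beta-\beta^o\|_1\le\epsilon_n\big\}\le\frac12 .$$

**Proof.**

For each $n$, choose a model whose coefficient is the vertex given by Theorem 1 for $P_n$, $V$ and $\epsilon_n$. The family is finite, so by passing to subsequences we may suppose that this model does not depend on $n$. The bounds below are uniform over the points $\hat\beta$ in the event.

By (1)–(3), $u=\zeta+Hx+o_p(\|x\|_2)$. Since $x\in\mathbb R^S$, we have $(Hx)'(y-\beta^o)=(Hx)_S'(\Pi y-\beta^o)$. Representability therefore gives a constant $c>0$ with

$$c\|x\|_2\le\max_{y\in V}\,(Hx)'(y-\beta^o).$$

By Theorem 1, the right side is at most $O(\|\zeta\|_2)+o_p(\|x\|_2)$. Hence $x$ and $u$ are $O_p(n^{-1/2})$.

There is a point $y\in\operatorname{conv}V$ with $y\ne\beta^o$ and $\Pi y=\beta^o$. If $S$ is empty, any other point will do. Otherwise $\beta^o$ is the midpoint of two distinct points $\Pi y_1,\Pi y_2$, and $y=(y_1+y_2)/2$ differs from $\beta^o$ because $\beta^o$ is a vertex.

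Put $w=y-\beta^o$. Then $x'Hw=0$, so Theorem 1 gives $\sqrt n\,\zeta'w\le o_p(1)$. The left side tends to a nondegenerate centered normal variable, so the limiting probability is at most $1/2$. □

Representable families occur in very simple experiments.

**Corollary 1** ***(The $2\times2$ factorial design)*** *Let $z=(z_1,z_2,z_1z_2)$, with the four values of $(z_1,z_2)\in\{\pm1\}^2$ equally frequent. Let every subject be followed until time 1, and let $\Lambda_0$ be known. Consider the twelve models in which one coefficient is zero and the other two are $\pm b$. If $e^{2b}>3$ and $\Lambda_0(1)$ is small enough, no sequence of convex penalties is path consistent in all twelve.*

**Proof.**

The design is invariant under permutations of the three columns and under sign changes of any two. These maps act transitively on the twelve models, so it suffices to check Definition 1 at $\beta^o=b(1,1,0)$. By symmetry, $\Pi y=(y_1+\theta y_3,\ y_2+\theta y_3)$ for some $\theta$.

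As $\Lambda_0(1)\to0$, $H$ becomes proportional to the covariance of $z$ under the weights $e^{\beta^{o\prime}z}$. Under these weights $z_1$ and $z_2$ are independent with mean $\tanh b$. The regression of $z_1z_2$ on $(z_1,z_2)$ then has both coefficients equal to $\tanh b$. Thus $\theta\to\tanh b>1/2$.

The points $b(1,0,1)$, $b(0,1,1)$ and $b(-1,-1,0)$ project to $b(1+\theta,\theta)$, $b(\theta,1+\theta)$ and $b(-1,-1)$. When $\theta>1/2$, this triangle contains $b(1,1)$ in its interior. □

Here $e^{2b}$ is the hazard ratio between the two levels of an active factor. The value 3 is sharp for rare events, because the Lasso's irrepresentable condition is $2|\theta|<1$.

### 3.2 Irrepresentable Condition For Convex Penalties

We now show that representable families are the only obstruction.

Let $\mathcal M$ be a family of models whose pairs $(\beta^o,H)$ form a compact set $\mathcal C$. Let $B$ be its set of coefficient vectors, and assume that all their nonzero entries are at least $b>0$ in absolute value. Supports may have different sizes. One coefficient vector may occur with many matrices $H$, as happens when the censoring is unknown. We write $S(\beta)$ for the support of $\beta$, and $\Pi_{\beta,H}$ for the projection belonging to a pair.

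**Definition 2** ***Convex Irrepresentable Condition***

*For every nonempty closed $X\subset B$, there are $\beta\in X$ and $a\in\mathbb R^{S(\beta)}$ such that*

$$a'(\Pi_{\beta,H}\,y-\beta)<0\qquad\text{for all }y\in X\setminus\{\beta\}\text{ and all }H\text{ with }(\beta,H)\in\mathcal C.$$

The condition does not mention a penalty. For a finite family it can be checked by linear programming: find such a $\beta$ for $X=B$, delete it, and repeat.

Let $\mathcal M^\epsilon$ consist of the models obtained from $\mathcal M$ by moving $\beta^o$ by at most $\epsilon$ within its support and replacing each $z_i$ by $(I+E)z_i$, where $\|E\|_2\le\epsilon$. The baseline and each subject's censoring law are kept. These changes move $H$ by $O(\epsilon)$, uniformly over $\mathcal M$. Passing to $\mathcal M^\epsilon$ removes boundary cases like those between the strong and weak conditions of Zhao and Yu (2006).

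**Theorem 3** *The following are equivalent.*

*(a) $\mathcal M$ satisfies the convex irrepresentable condition.*

*(b) For some $\epsilon>0$, some sequence of convex penalties is path consistent in every model of $\mathcal M^\epsilon$.*

*(c) There are $\epsilon>0$ and a finite convex function $g$ with the following property. Whenever $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, in every model of $\mathcal M^\epsilon$ the criterion $\ell+\lambda_n(\|\cdot\|_1+g)$ has, with probability tending to one, a unique minimizer $\hat\beta$ with $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta^o$. Moreover $\hat\beta-\beta^o=O_p(\lambda_n)$.*

**Proof.**

Clearly (c) implies (b).

**(a) implies (c).**

*Step 1: the values of the penalty on $B$.* Consider collections $f=(f_S)$ of $C^2$ functions on the spaces $\mathbb R^S$. Write $f(\beta)=f_{S(\beta)}(\beta)$, and take derivatives within $\mathbb R^{S(\beta)}$. Define two compact sets of triples, each triple having a *base* $\beta$ and a *target* $y$.

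The set $I_1$ consists of the triples $(\beta,H,y)$ with $(\beta,H)\in\mathcal C$, $y\in B$ and $S(y)\ne S(\beta)$. On it, put

$$D_f=f(y)-f(\beta)-\nabla f(\beta)'(\Pi_{\beta,H}\,y-\beta).$$

The set $I_2$ consists of the triples $(\beta,e,y)$ in which $\beta,y\in B$ have the same support $S$, $e\in\mathbb R^S$ is a unit vector, and $y-\beta=\|y-\beta\|_2\,e$. On it, put

$$D_f=\int_0^1(1-t)\,e'\nabla^2f_S(\beta+t(y-\beta))\,e\,dt.$$

For $y\ne\beta$, this equals $\{f(y)-f(\beta)-\nabla f(\beta)'(y-\beta)\}/\|y-\beta\|_2^2$.

We claim that some $f$ has $D_f>0$ on the disjoint union $I$ of $I_1$ and $I_2$. Suppose not. The functions $D_f$ form a linear subspace of $C(I)$ that misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $I$ with $\int D_f\,d\nu=0$ for all $f$. Hence

$$D_f\ge0\text{ on }\operatorname{supp}\nu\quad\Longrightarrow\quad D_f=0\text{ on }\operatorname{supp}\nu. \tag{4}$$

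Let $X$ be the closed set of bases of the triples in $\operatorname{supp}\nu$. Every target of such a triple also lies in $X$. Otherwise a nonnegative bump function at that target, vanishing near $X$, would contradict (4).

Apply Definition 2 to $X$, obtaining $\beta^*$ and $a$, and put $S=S(\beta^*)$. If $S$ were empty, we would have $X=\{0\}$. This is impossible, because no triple has base and target both zero. For small $\eta>0$, define

$$\psi(y)=a'(y-\beta^*)+\eta\,(1+\|y-\beta^*\|_2^2),\qquad f_S=(\psi_+)^3,$$

and let the other components of $f$ be zero. Then $f_S$ is convex and $C^2$, with positive definite Hessian at $\beta^*$. So $D_f\ge0$ on $I_2$, with strict inequality when the base is $\beta^*$.

Now take a triple in $I_1\cap\operatorname{supp}\nu$. If $f(\beta)=0$, then $\nabla f(\beta)=0$ and $D_f=f(y)\ge0$. If $f(\beta)>0$, then $S(\beta)=S$, $f(y)=0$, and

$$D_f=\psi(\beta)^2\big\{-3\nabla\psi(\beta)'(\Pi_{\beta,H}\,y-\beta)-\psi(\beta)\big\}.$$

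Among the points of $X$ with support $S$, $\beta^*$ is the unique maximizer of $a'\beta$. As $\eta\to0$, the bases with $f(\beta)>0$ therefore converge uniformly to $\beta^*$, with $\psi(\beta)\to0$ and $\nabla\psi(\beta)\to a$. The sets $\mathcal C$ and $\{y\in X:S(y)\neq S\}$ are compact, so Definition 2 makes the expression in braces positive for small $\eta$.

Thus $D_f\ge0$ on $\operatorname{supp}\nu$, and $D_f>0$ at those triples whose base is $\beta^*$. This contradicts (4) and proves the claim.

*Step 2: the penalty.* Let $\mathcal C_1$ be a small compact neighborhood of $\mathcal C$, with each $\beta$ moving only within its support. By compactness, $D_f>0$ continues to hold for the triples formed from $\mathcal C_1$. Put $L=1+\max_{\mathcal C_1}\|\Pi_{\beta,H}'\operatorname{sgn}\beta\|_\infty$. Multiply $f$ by a constant so that $D_f\ge L\|y\|_1$ on the triples of the first kind. Define

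$$g(y)=\max_{(\beta,H)\in\mathcal C_1}\Big\{f(\beta)+\nabla f(\beta)'(\Pi_{\beta,H}\,y-\beta)+L\|y_{S(\beta)^c}\|_1\Big\}.$$

This function is convex and Lipschitz. The inequalities for $D_f$ show that $g=f$ at every coefficient vector of $\mathcal C_1$. So each function in the maximum touches $g$ at its own $\beta$. With $P=\|\cdot\|_1+g$, the choice of $L$ gives, for $(\beta,H)\in\mathcal C_1$,

$$\partial P(\beta)\supset\big\{\Pi_{\beta,H}'(\operatorname{sgn}\beta+\nabla f(\beta))+v:\ v_{S(\beta)}=0,\ \|v\|_\infty\le1\big\}. \tag{5}$$

*Step 3: consistency.* Take $\epsilon$ so small that the pairs of $\mathcal M^\epsilon$ are interior to $\mathcal C_1$. In such a model, let $\hat\beta$ minimize $\ell+\lambda_nP$ over $\mathbb R^S$, and define $x$ and $u$ as before. Since $P$ is Lipschitz, (2), (3) and convexity give $x=O_p(\lambda_n)$. With probability tending to one, $\hat\beta$ therefore has the correct signs, $(\hat\beta,H)\in\mathcal C_1$, and

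$$u_S=\lambda_n(\operatorname{sgn}\hat\beta+\nabla f(\hat\beta)).$$

By (1), $u=Hx+o_p(\lambda_n)$. Because $x\in\mathbb R^S$, this implies $u=\Pi'u_S+o_p(\lambda_n)$, with a remainder that vanishes on $S$. By (5), $u\in\lambda_n\partial P(\hat\beta)$, so $\hat\beta$ is a global minimizer. It is unique because, by (2) and (3), $\ell$ is strictly convex with probability tending to one.

**(b) implies (a).**

Suppose Definition 2 fails for $X$, which must then have at least two points. For any small $\epsilon>0$ we construct a representable family in $\mathcal M^\epsilon$. By Theorem 2, this rules out (b). Let $X_S$ be the points of $X$ with support $S$, and $X_{<S}$ those whose support is strictly contained in $S$.

*Step 1: making the failure strict.* Fix $S\ne\emptyset$ with $X_S\ne\emptyset$. Put $G=\operatorname{conv}(X\cap\mathbb R^S)$ and $h(a)=\max_{y\in G}a'y$. Let $\Gamma$ be the closure of the set of pairs $(\beta,a)$ in which $a\in\mathbb R^S$ is a unit vector and $\beta\in X_S$ is the unique maximizer of $a'y$ over $G$. We use two facts.

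(i) For every unit $e\in\mathbb R^S$, the value $h(e)$ is attained at a point of $X_{<S}$, or at a $\beta$ with $(\beta,e)\in\Gamma$. This follows by taking limits, since almost every direction has a unique maximizer.

(ii) If $(\beta,a)\in\Gamma$ and $a_0\in\mathbb R^S$ is a unit vector with $a_0'y$ constant on $G$, then $(\beta,a_0)\in\Gamma$. Indeed, $a_0+ta$ has the same maximizers as $a$ for all $t>0$.

When $\beta$ is the unique maximizer for $a$, the failure of Definition 2 gives a model with coefficient $\beta$ and a point $y\in X\setminus\mathbb R^S$ such that $a'(\Pi y-\beta)\ge0$. By compactness this holds for all pairs in $\Gamma$.

Choose $l\notin S$ with $|y_l|\ge b$, and add $\epsilon\operatorname{sgn}(y_l)\,a'z_i$ to the $l$th covariate of each subject. The new projection is $\tilde\Pi w=\Pi w+\epsilon\operatorname{sgn}(y_l)w_l\,a$, so

$$a'(\tilde\Pi y-\beta)\ge\epsilon b. \tag{6}$$

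*Step 2: dealing with the other directions.* Fix small $\theta,\eta>0$ and a point $c$ in the relative interior of $G$. In the model attached to $(\beta,a)$, move the coefficient to

$$T(\beta,a)=(1-\eta)\beta+\eta c+ra.$$

We claim that if $r>0$ is small and $e\in\mathbb R^S$ is a unit vector with $\|e-a\|_2\ge\theta$, then

$$\max\{e'w:\ w\in T(\Gamma)\cup X_{<S}\}>e'T(\beta,a). \tag{7}$$

If $e$ is within $\theta/2$ of a vector $a_0$ as in (ii), take $w=T(\beta,a_0)$. For all other $e$, we have $h(e)-e'c\ge\rho$ for some $\rho>0$ not depending on $e$. Apply (i). If $(\beta_1,e)\in\Gamma$, take $w=T(\beta_1,e)$. If instead $h(e)$ is attained on $X_{<S}$, then (7) holds once $r<\eta\rho$, because $e'T(\beta,a)\le h(e)-\eta\rho+r$. This proves the claim. By compactness, (7) holds with a uniform margin $\tau_S>0$.

*Step 3: a finite family.* Keep finitely many of these models, with coefficients forming a net of $T(\Gamma)$ of mesh less than $\tau_S/2$. If $0\in X$, keep also one model with coefficient zero. Let $V$ be the set of coefficients kept, over all supports.

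By (i), every point of $X\cap\mathbb R^S$ is within $\eta\operatorname{diam}X+r$ of $\operatorname{conv}(T(\Gamma)\cup X_{<S})$. This also holds when $\Gamma$ is empty. By induction, its distance from $\operatorname{conv}(V\cap\mathbb R^S)$ is at most the sum of these errors and of the meshes, over the subsets of $S$. Treat the supports in order of decreasing size. We can then choose the parameters so that the errors belonging to proper subsets of $S$ add up to less than $\tau_S/2$, and so that $\theta$ and all errors are as small as we wish compared with $\epsilon b$.

Consider a retained model with coefficient $T(\beta,a)$, and a unit vector $e\in\mathbb R^S$. If $\|e-a\|_2\ge\theta$, then (7) and its margin give $w\in V\cap\mathbb R^S$ with $e'w>e'T(\beta,a)$, and the projection fixes $w$. If $\|e-a\|_2<\theta$, use (6). The model's projection is close to $\tilde\Pi$, and $y$ is close to $\operatorname{conv}V$, so the projection of some point of $V$ exceeds $T(\beta,a)$ in direction $e$. Finally, $V$ has at least two points because its hull approximates $X$. The family is representable. □

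If $0\in B$, the function $g$ constructed above is minimized at zero. After subtracting a constant, it meets Yu's definition of a GLCP. The use of Hahn–Banach in Step 1 follows Sullivan's (1976) duality between Lyapunov-type objects and invariant measures. Step 2 is the usual construction of a convex function from its subgradients (Rockafellar, 1970), and Step 3 is a primal-dual witness argument (Wainwright, 2009).

**Remark 1** *Suppose all the projections are orthogonal for one matrix $\Sigma\succ0$. Then Definition 2 holds: take $\beta$ maximizing $\beta'\Sigma\beta$ over $X$, and $a=(\Sigma\beta)_S$. This is the situation for least squares with a known design of full rank, to which the same proofs apply. The obstruction in the Cox model arises because $H$ changes with $\beta^o$ and with the censoring.*

At the other extreme, when nothing distinguishes one covariate from another, Definition 2 reduces to the condition for the Lasso.

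**Corollary 2** *Let $B$ consist of all vectors with $q$ nonzero entries, each $\pm b$, where $1\le q<p$. Suppose $\mathcal C$ is invariant under permutations and sign changes of the coordinates. Then the convex irrepresentable condition holds if and only if the Lasso's strong irrepresentable condition holds in every model.*

**Proof.**

If the Lasso's condition holds, any $\beta\in X$ works with $a=\operatorname{sgn}\beta$.

Conversely, take $X=B$, and obtain $\beta$ and $a$. The set of valid $a$ is convex and invariant under the signed permutations fixing $\beta$. Averaging gives a valid multiple of $\operatorname{sgn}\beta$, and the choice $y=-\beta$ shows that the multiple is positive. Now form $y$ by deleting one entry of $\beta$ and inserting $\pm b$ at $l\notin S(\beta)$. This gives $|(\Pi'\operatorname{sgn}\beta)_l|<1$. Invariance extends the conclusion to all models. □

## 4 False Positives

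From now on $p$ may be much larger than $n$. Put

$$\phi(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.$$

The *sparse Riesz condition* SRC$(d,c_*,\kappa)$ holds if every principal submatrix of $\ddot\ell(\beta^o)$ of order at most $d$ has its eigenvalues in $[c_*,\kappa c_*]$.

### 4.1 Upper Bound For False Positives

**Theorem 4** *Let $\|\beta^o\|_0=q$. Suppose SRC$(d,c_*,\kappa)$ holds, $\|\zeta\|_\infty\le\alpha\lambda$ with $\alpha<1$, and $\tau=4K\lambda\sqrt{qd}/c_*<1$. Put*

$$m^*=q\Big(\frac{1+\alpha}{1-\alpha}\Big)^2\phi\Big(\frac{\kappa}{1-\tau}\Big),$$

*and suppose $d>q+m^*$. Then $\ell+\lambda\|\cdot\|_1$ has a unique minimizer. It has at most $m^*$ false positives, and*

$$\|\hat\beta-\beta^o\|_2\le\frac{2\lambda\sqrt q}{c_*(1-\tau)}.$$

**Proof.**

Let $\hat\beta$ minimize the criterion among vectors with at most $d-q$ false positives, and let $J_0$ be its set of false positives. Then $|u_j|\le\lambda$ on $S$, and $u_j=\lambda\operatorname{sgn}\hat\beta_j$ on $J_0$.

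Let $J$ be any set with $J_0\subset J\subset S^c$, $|J|\le d-q$ and $|u_j|=\lambda$ on $J$. Restrict all vectors and matrices to $S\cup J$, and put $w=u-\zeta=\bar Hx$. On $J$ we have $w_jx_j\le0$ and $|w_j|\ge(1-\alpha)\lambda$. Therefore

$$x'\bar Hx\le\|w_S\|_2\|x\|_2,\qquad\|w_S\|_2\le(1+\alpha)\lambda\sqrt q. \tag{8}$$

If $x=0$, then $J$ is empty. Otherwise put $\eta=2K\sqrt d\,\|x\|_2$. By (2), the eigenvalues of $\bar H$ lie between $c_*(1-e^{-\eta})/\eta$ and $\kappa c_*(e^\eta-1)/\eta$. The lower bound and (8) give $1-e^{-\eta}\le\tau$, and then the stated bound on $\|x\|_2$. The condition number of $\bar H$ is at most $\kappa e^\eta\le\bar\kappa=\kappa/(1-\tau)$.

The Kantorovich inequality states that

$$x'\bar Hx\ge\frac{2\sqrt{\bar\kappa}}{1+\bar\kappa}\,\|x\|_2\|\bar Hx\|_2 .$$

With (8), it gives $\|w\|_2^2\le\{1+\phi(\bar\kappa)\}\|w_S\|_2^2$. Hence $\|w_J\|_2^2\le\phi(\bar\kappa)\|w_S\|_2^2$, and so $|J|\le m^*$.

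Taking $J=J_0$ shows that $|J_0|<d-q$. Any single coordinate can therefore be varied without violating the restriction. So $\hat\beta$ satisfies all the KKT conditions and is a global minimizer.

The set $\{j\notin S:|u_j|=\lambda\}$ has fewer than $d-q$ elements, since otherwise we could take $|J|=d-q>m^*$. All minimizers have the same gradient, so they are supported on the union of this set and $S$. There $\ell$ is strictly convex, which proves uniqueness. □

By Lemma 3.3 of Huang et al. (2013),

$$\mathrm P(\|\zeta\|_\infty>2Kt)\le2pe^{-nt^2/2}. \tag{9}$$

Suppose $K$, $c_*$ and $\kappa$ are fixed, $d/q$ is a constant exceeding $1+\phi(\kappa)$, and $q^2\log p=o(n)$. Any $\lambda$ with $\sqrt{\log p/n}\ll\lambda\ll1/q$ then gives at most $\{\phi(\kappa)+o(1)\}q$ false positives, and $\|\hat\beta-\beta^o\|_1\to0$.

### 4.2 Models and Notation for the Lower Bound

Fix integers $q\ge1$ and $m\ge0$. Let $p\to\infty$ with $\log p=o(\sqrt n)$, and put $\rho_n=\sqrt{\log p/n}$. Draw all entries of the design independently from the standard normal law conditioned on $[-K,K]$.

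For each $s\in\{0,\pm1\}^p$ with $q$ nonzero entries, we define a model $M_s$. Let $F$ be the first $m$ indices outside the support $S$ of $s$. Put $A=S\cup F$ and $\omega=\gamma_1s-\gamma_2\mathbf 1_F$. In $M_s$,

$$\beta^o=bs,\qquad\Lambda_0(t)=t,\qquad C_i=\begin{cases}1&\text{with probability }\exp\{-(\kappa_0-1)(\omega'z_i)^2/2\},\\ t_0&\text{otherwise.}\end{cases}$$

The constants $K,b>0$, $t_0\in(0,1)$, $\kappa_0\ge1$ and $\gamma_1,\gamma_2$ will be chosen later. They do not depend on $n$ or $p$.

Define $r^{(k)}$ and $H$ by taking expectations over both design and outcomes. The covariates outside $A$ are centered and independent of everything else, so

$$H=H_A\oplus h_0I$$

with $H_A\succ0$ and $h_0>0$. Up to relabeling and sign changes, $H_A$ and $h_0$ do not depend on $s$, $n$ or $p$.

**Lemma 1** *There are sets of designs $\mathcal Z_n$, with probability tending to one, such that the following hold conditionally on any sequence of designs from $\mathcal Z_n$, along any sequence of models $M_s$.*

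*(i) The entries of $\zeta$ and of $\ddot\ell(\beta^o)-H$ are uniformly $O_p(\rho_n)$. With $\bar N=\sum_iN_i$, so are those of $R_n^{(k)}(t)-r^{(k)}(t)$ and of*

$$\int_0^t\frac{R_n^{(1)}}{(R_n^{(0)})^2}\frac{d\bar N}{n}-\int_0^t\frac{r^{(1)}}{r^{(0)}}\,d\Lambda_0,\qquad 0\le t\le1.$$

*(ii) The restriction of $\sqrt n\,\zeta$ to $A$ and any fixed number of other coordinates is asymptotically centered normal, with covariance given by $H$.*

**Proof.**

Before conditioning, the subjects are identically distributed. Each entry of $R_n^{(k)}(t)$ is an empirical mean over a bounded VC class indexed by $t$. The same is true of $\int_0^t\varphi\,d\bar N/n$ for a bounded deterministic function $\varphi$. We take for $\varphi$ the entries of $r^{(2)}/r^{(0)}-(r^{(1)}/r^{(0)})^{\otimes2}$ and of $r^{(1)}/(r^{(0)})^2$.

For each of these $O(p^2)$ processes, the supremum of the deviation from the mean exceeds $C(1+y)/\sqrt n$ with probability at most $e^{-y^2}$ (van der Vaart and Wellner, 1996, Section 2.14). So all deviations are at most a constant times $\rho_n$ on an event $E_s$ with $\mathrm P(E_s^c)\le(2p)^{-q-2}$.

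There are at most $(2p)^q$ sign vectors. By Markov's inequality, the set $\mathcal Z_n$ of designs with $\sum_s\mathrm P(E_s^c\mid\text{design})\le1/p$ has probability at least $1-1/p$. Since $r^{(0)}$ is bounded away from zero, (i) follows on $E_s$, using (9) for $\zeta$.

Given the design, $\sqrt n\,\zeta$ is the terminal value of a martingale with jumps of order $n^{-1/2}$. Its predictable variation is $\int_0^1\{R_n^{(2)}-R_n^{(1)}R_n^{(1)\prime}/R_n^{(0)}\}\,dt$, which tends entrywise to $H$. The martingale central limit theorem gives (ii). □

In the rest of the paper we condition on designs from $\mathcal Z_n$. Let $P_n$ be any convex penalties, possibly computed from the design, and let $\epsilon_n\to0$. Apply Theorem 1 with $V=\{bs\}$, and call the model at the resulting vertex the *unfavorable model*.

Fix an integer $d_0$. A point of the path is *admissible* if $\|\hat\beta-\beta^o\|_1\le\epsilon_n$ and it has at most $d_0$ false positives. All order symbols below are uniform over admissible points.

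**Lemma 2** *In the unfavorable model, put $\mu=s'u/q$. For admissible points and large $n$,*

$$\|u\|_\infty\le2q\mu,\qquad\max_{l\notin S}|u_l|\le(1+o(1))\mu. \tag{10}$$

*Moreover $\sqrt n\,\mu\to\infty$ in probability, and*

$$\|x\|_1(\|x\|_1+\rho_n)=o_p(\mu),\qquad x_A=H_A^{-1}u_A+o_p(\mu). \tag{11}$$

**Proof.**

Apply Theorem 1 to the vectors $y$ formed by deleting the entry $j\in S$ of $bs$ and inserting $\pm b$ at $l\notin S$. This gives

$$|u_l|\le s_ju_j+(2\epsilon_n/b)\|u\|_\infty .$$

Averaging over $j$ gives $|u_l|\le\mu+o(\|u\|_\infty)$. Also each $s_ju_j$ is at least $-o(\|u\|_\infty)$, and hence at most $q\mu+o(\|u\|_\infty)$. These bounds imply (10).

By (1), (2) and Lemma 1,

$$\|u-\zeta-Hx\|_\infty=O_p\{\|x\|_1(\|x\|_1+\rho_n)\}.$$

The vector $x$ has at most $q+d_0$ nonzero entries, and the eigenvalues of $H$ are bounded below. Restricting to the support of $x$ gives $\|x\|_1=O_p(\mu+\rho_n)$. We also have $\|x\|_1\le\epsilon_n$. Considering the cases $\mu\ge\rho_n$ and $\mu<\rho_n$, and using $\rho_n^2=o(n^{-1/2})$, we obtain

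$$\|x\|_1(\|x\|_1+\rho_n)=O_p\{(\epsilon_n+\rho_n)\mu+\rho_n^2\}=o_p(\mu+n^{-1/2}).$$

Fix $k>d_0$ coordinates outside $A$. All but at most $d_0$ of them have $x_l=0$, and hence $(Hx)_l=0$. For these,

$$|\zeta_l|\le(1+o_p(1))\mu+o_p(n^{-1/2}).$$

By Lemma 1, $\sqrt n\,\mu$ is asymptotically at least the $(d_0+1)$th largest absolute value of $k$ independent $N(0,h_0)$ variables. Since $k$ is arbitrary, $\sqrt n\,\mu\to\infty$. Thus $n^{-1/2}$ and $\zeta_A$ are $o_p(\mu)$, and (11) follows. □

### 4.3 Lower Bound For False Positives

**Theorem 5** *Let $\kappa>1$ and let $m$ be an integer with $1\le m<q\,\phi(\kappa)$. The constants in Section 4.2 can be chosen so that the following hold.*

*(a) There is $c_*>0$ such that, for every fixed $d$, each model $M_s$ satisfies SRC$(d,c_*,\kappa)$ with probability tending to one.*

*(b) Take any convex penalties $P_n$ and any $\epsilon_n\to0$. In the unfavorable model, with probability tending to one, every point of the path with $\|\hat\beta-\beta^o\|_1\le\epsilon_n$ has at least $m$ false positives.*

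**Proof.**

Choose $\kappa_0\in(1,\kappa)$ with $m<q\,\phi(\kappa_0)$. Put $\gamma_1=\cos\theta/\sqrt q$ and $\gamma_2=\sin\theta/\sqrt m$, where $\theta\in(0,\pi/4)$ and $\tan2\theta=\sqrt{q/m}$. Then $\omega$ is a unit vector, and

$$(\kappa_0-1)\gamma_2(\gamma_1q-\gamma_2m)=\frac{\kappa_0-1}{2}\Big(\sqrt{1+q/m}-1\Big)=1+c.$$

The inequality $m<q\,\phi(\kappa_0)$ is equivalent to $c>0$.

Weighting the standard normal law by $\exp\{-(\kappa_0-1)(\omega'z)^2/2\}$ gives a normal law with precision matrix $I+(\kappa_0-1)\omega\omega'$. By dominated convergence,

$$h_0H_A^{-1}\to I+(\kappa_0-1)\omega_A\omega_A'\qquad\text{as }K\to\infty,\ b\to0,\ t_0\to0.$$

The limit has eigenvalues 1 and $\kappa_0$. Fix $K$, $b$ and $t_0$ so that $H$ has condition number less than $\kappa$, and so that every row of the difference between the two sides has $\ell_1$ norm at most $c/(4q)$. Lemma 1 now gives (a).

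For (b), take $d_0=m$ and an admissible point. By (10),

$$\omega'u=\gamma_1q\mu-\gamma_2\sum_{l\in F}u_l\ge(\gamma_1q-\gamma_2m-o(1))\mu .$$

For every $l\in F$, (10) and (11) then give

$$\begin{aligned}
h_0x_l&\le u_l-(\kappa_0-1)\gamma_2\,\omega'u+\frac c{4q}\|u\|_\infty+o_p(\mu)\\
&\le\{1-(1+c)+c/2+o_p(1)\}\,\mu .
\end{aligned}$$

With probability tending to one, this is negative for all admissible points. All $m$ variables of $F$ are then selected. A point within $\epsilon_n$ of $\beta^o$ that is not admissible has more than $m$ false positives by definition. □

Theorems 4 and 5 together give the exact answer.

**Corollary 3** ***(The cost of convexity)*** *Fix $q$ and $\kappa$ with $q\,\phi(\kappa)$ not an integer, and fix $d>q+q\,\phi(\kappa)$. Let $p\to\infty$ with $\log p=o(\sqrt n)$. Consider sequences of Cox models with $q$ nonzero coefficients and bounded covariates that satisfy SRC$(d,c_*,\kappa)$, for some $c_*>0$, with probability tending to one. The smallest number of false positives that an $\ell_1$-consistent convex penalized estimator can guarantee, with probability tending to one, is*

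$$\Big\lfloor q\,\frac{(\kappa-1)^2}{4\kappa}\Big\rfloor .$$

*The Lasso attains it.*

For large $q$, the corresponding false discovery proportion is $\phi/(1+\phi)=\delta^2$, where $\delta=(\kappa-1)/(\kappa+1)$. This is 36% at $\kappa=4$ and 67% at $\kappa=10$. The errors are not forced by a lack of information: in the models $M_s$, thresholding the Lasso at $b/2$ recovers $S$ exactly, by Theorem 4.

In particular, convex penalties can guarantee no false positives when $\delta<1/\sqrt{q+1}$, and cannot when $\delta>1/\sqrt{q+1}$. The same threshold is known for orthogonal matching pursuit (Mo, 2015). The fraction of early dropouts in $M_s$ is about $1-\kappa_0^{-1/2}$. So with independent covariates, a dropout fraction of order $q^{-1/2}$ is enough to defeat every convex penalty.

**Remark 2** *If $P$ is invariant under permutations and sign changes, then $\underline P$ is constant on $\{bs\}$, and every $M_s$ is unfavorable. The events used in the proofs do not involve $P$. Theorem 5 and Theorem 6 below therefore hold simultaneously for all such penalties, even if the penalty is chosen after seeing the outcomes. This covers the elastic net with both parameters tuned.*

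## 5 Asymptotic Bias of $\hat\Lambda_0$

Survival probabilities are estimated through the Breslow estimator

$$\hat\Lambda_0(t;\beta)=\int_0^t\frac{d\bar N}{\sum_iY_ie^{\beta'z_i}} .$$

We show that it inherits a bias from every convex penalty, even with independent covariates and no dropout. In these models the Lasso is selection consistent.

**Theorem 6** *Take the models of Section 4.2 with $m=0$, $\kappa_0=1$ and any $K,b>0$. There is $t_1>0$ such that the following holds for every $t\in(0,t_1]$, every $d_0$, every $\epsilon_n\to0$ and all convex penalties $P_n$. In the unfavorable model,*

$$\inf_{\hat\beta\text{ admissible}}\sqrt n\,\{\hat\Lambda_0(t;\hat\beta)-\Lambda_0(t)\}\to+\infty\qquad\text{in probability,}$$

*where the infimum of the empty set is $+\infty$.*

**Proof.**

Here $A=S$. By symmetry, $H_As_A=h_1s_A$ for some $h_1>0$, and $r^{(1)}(t)/r^{(0)}(t)=\bar e(t)\,s$ for a continuous scalar function $\bar e$. The value $\bar e(0)$ is the mean of one covariate under the weight $e^{bz}$, which is positive. Choose $t_1$ so that $\bar e>0$ on $[0,t_1]$.

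By Lemma 1, $R_n^{(0)}$ is bounded away from zero with probability tending to one. On that event, the second derivatives of $\hat\Lambda_0(t;\cdot)$ are uniformly bounded near $\beta^o$. Also $\hat\Lambda_0(t;\beta^o)-\Lambda_0(t)$ agrees there with a martingale of variance $O(1/n)$. Taylor's formula and Lemma 1 give

$$\hat\Lambda_0(t;\hat\beta)-\Lambda_0(t)=s'x\int_0^t\bar e+O_p\big\{n^{-1/2}+\|x\|_1(\|x\|_1+\rho_n)\big\}.$$

By Lemma 2, $s'x=q\mu/h_1+o_p(\mu)$, the remainder is $o_p(\mu)$, and $\sqrt n\,\mu\to\infty$. □

Section 5 of Yu's manuscript asserts weak convergence of $\sqrt n(\hat\Lambda_0-\Lambda_0)$ for the GLCP. The argument there treats a penalty term of order $\sqrt{q\log p}$ as negligible. Theorem 6 shows that no choice of $g$ can restore the conclusion when $p\to\infty$. Root-$n$ inference needs a further step, such as refitting or the correction of Fang, Ning and Liu (2017).

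## 6 Discussion

Adding a convex function to the Lasso can help variable selection, and Theorem 3 says exactly when. The penalty must be fitted to the projections that describe omitted-variable bias. In linear regression the design determines these projections. In the Cox model they also depend on the unknown coefficients and on the censoring, and they can conflict with one another. When only the condition number of the information matrix is controlled, the Lasso is already the best convex penalty for false positives.

The results have limits. Theorem 3 is for fixed $p$, and for infinite families it proves that $g$ exists without giving an algorithm. Theorem 4 allows $q$ to grow, while the matching lower bound is proved for each fixed $q$. The lower bounds are worst-case statements over the signs and positions of the coefficients, and they concern estimates that are consistent for $\beta^o$.

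The lower bounds do not apply to nonconvex penalties, or to penalties whose shape is learned from the outcomes, such as the adaptive Lasso. For consistent penalized partial likelihood, they show that one of these devices, or a second stage such as thresholding, is needed whenever the models under consideration contain a representable family.

## References

Afriat, S. N. (1967) The construction of utility functions from expenditure data. *International Economic Review* **8** 67-77.

Andersen, P. K. and Gill, R. D. (1982) Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100-1120.

Bellec, P. C. (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bradic, J., Fan, J. and Jiang, J. (2011) Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39** 3092-3120.

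Celentano, M. and Montanari, A. (2022) Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170-196.

Cox, D. R. (1972) Regression models and life-tables. *J. R. Statist. Soc. B* **34** 187-220.

Fang, E. X., Ning, Y. and Liu, H. (2017) Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Statist. Soc. B* **79** 1415-1437.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013) Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142-1165.

Jia, J. and Rohe, K. (2015) Preconditioning the Lasso for sign consistency. *Electron. J. Statist.* **9** 1150-1172.

Jia, J. and Yu, B. (2010) On model selection consistency of the elastic net when $p\gg n$. *Statistica Sinica* **20** 595-611.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015) On model selection consistency of regularized M-estimators. *Electron. J. Statist.* **9** 608-642.

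Loh, P.-L. and Wainwright, M. J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45** 2455-2482.

Meinshausen, N. and Bühlmann, P. (2006) High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* **34** 1436-1462.

Mo, Q. (2015) A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton University Press.

Su, W., Bogdan, M. and Candès, E. (2017) False discoveries occur early on the Lasso path. *Ann. Statist.* **45** 2133-2150.

Sullivan, D. (1976) Cycles for the dynamical study of foliated manifolds and complex manifolds. *Invent. Math.* **36** 225-255.

Tan, B., Yang, A. and Rush, C. (2026) Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021) A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

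Vaiter, S., Peyré, G. and Fadili, J. (2018) Model consistency of partly smooth regularizers. *IEEE Trans. Inform. Theory* **64** 1725-1737.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer.

Wainwright, M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183-2202.

Yu, Y. High-dimensional variable selection in Cox model with generalized Lasso-type convex penalty. Manuscript, University of Cambridge.

Yuan, M. and Lin, Y. (2007) On the non-negative garrotte estimator. *J. R. Statist. Soc. B* **69** 143-161.

Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894-942.

Zhang, C.-H. and Huang, J. (2008) The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567-1594.

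Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11** 752-799.

Zhao, P. and Yu, B. (2006) On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541-2563.

Zou, H. (2006) The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418-1429.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67** 301-320.
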